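# Optimal electrode positions in planar impedance tomography follow harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that electrical impedance tomography provides on a conductivity depends on where the electrodes are attached, and the best positions have so far been sought numerically. This work solves the Bayesian D-optimal design problem to leading order, for many electrodes and accurate measurements, in any smooth simply connected planar domain. The forward model is the nonlinear complete electrode model, and the prior is log-Gaussian of finite smoothness. For $M$ electrodes and noise exponentially small in $M$, the expected information gain is shown to equal a noise term plus an explicit logarithmic pair energy of the electrode positions, up to a lower order error. The energy involves neither the prior nor the contact impedances, and its maximum is asymptotic to $-7\zeta(3)M^3/(4\pi^2)$. Electrodes spaced evenly in harmonic measure attain this value, and all optimal configurations are equidistributed with respect to a harmonic measure, at an explicit rate. Even spacing in arclength is asymptotically optimal only for a disk.

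**Key words.** Electrical impedance tomography, optimal electrode locations, complete electrode model, expected information gain, harmonic measure

**AMS subject classifications.** 35R30, 62K05, 62F15, 31A15

## 1. Introduction

In *electrical impedance tomography* (EIT), currents are fed into a body through electrodes on its surface, and the interior conductivity is inferred from the resulting voltages; see [5] for a survey. A device with $M$ electrodes delivers only $M(M-1)/2$ independent numbers, so it matters where the electrodes are placed.

Hyvönen, Seppänen and Staboulis [15] posed this question as a Bayesian design problem for the *complete electrode model* (CEM). Their D-optimality criterion is the expected information gain. As it is expensive to evaluate, they linearized the model and optimized the resulting log-determinant by steepest descent. The computed optima varied with the shape of the body and with the prior, but no general rule emerged. Later studies have treated three-dimensional head models [14], learned placements [21], and Monte Carlo evaluation of the nonlinear criterion [4, 17]. In all of them the positions are found numerically.

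Rigorous results of two kinds are close to our subject. Garde and Hyvönen [12] showed that conformal images of equiangular points give rapidly convergent approximations of continuum data. This supplies a good placement, but not an optimum of the design criterion. On the other hand, the information content of EIT has been estimated in connection with exponential instability [11, 19] and sample complexity [1]. Sarieddine and Jimenez [20] recently proved that the metric entropy of planar continuum data is of order $\log^3(1/\varepsilon)$ for interior perturbations. Such estimates give orders of magnitude, whereas the electrode positions affect the leading constant.

In the present paper we compute that constant for every admissible configuration. Let $x_1,\dots,x_M$ be the images of the electrode midpoints under a conformal map of the body onto the unit disk. Denote by $d(m,n)$ the distance in $\mathbb Z/M\mathbb Z$, and set

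$$\mathcal H=\sum_{m<n}\big(M+1-4d(m,n)\big)\log|x_m-x_n|. \tag{1.1}$$

If the noise has standard deviation $e^{-L}$ with $C_0M\le L\le M^2$, then the expected information gain of the *nonlinear* CEM is (Theorem 3.1)

$$\psi=\binom M2L+\mathcal H+O(LM\log^4M).$$

The energy $\mathcal H$ is of order $M^3$, so it decides the design problem whenever $L=o(M^2/\log^4M)$. There are three consequences.

1. The linearized criterion has the same expansion, which justifies the linearization of [15] in this regime.
2. D-optimal electrodes are equidistributed with respect to the harmonic measure of some interior point. For $L\asymp M$, the number of electrodes on any arc is determined by this measure up to $O(M^{1/2}\log^{5/2}M)$.
3. Unless the body is a disk, even spacing in arclength loses an amount of information of order $M^3$.

The position of the interior point is not determined at this order, since all choices tie.

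The proof rests on an exact biorthogonal system for the sensitivities of the CEM, valid for variable conductivities. Several earlier ideas enter. We drive currents through nearly antipodal blocks of electrodes, in analogy with the central minors of resistor networks [10, 18] and with network preconditioning of EIT [6]. The potentials are estimated by counting sign changes, in the tradition of [2, 16]. The dual perturbations are infinitesimal transforms of Moutard type (cf. [13]). For point electrodes and unit conductivity, linear independence of the sensitivities was proved in [8].

Section 2 contains the analysis of the CEM. The information gain is computed in Section 3 and maximized in Section 4. Section 5 gives concluding remarks.

## 2. Complete electrode model

We first fix the setting. We then construct special solutions and use them to triangularize the measurements and to estimate their derivative.

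### 2.1. Forward problem

Let $\Omega\subset\mathbb C$ be a bounded simply connected domain with a smooth boundary. The electrodes are arcs $E_1,\dots,E_M\subset\partial\Omega$, numbered counterclockwise, with contact impedances $z_m>0$. Fix an arbitrary $\Lambda\ge1$. A configuration is *admissible* if

$$M^{-\Lambda}\le|E_m|\le\frac{\Lambda}{M},\qquad \operatorname{dist}(E_m,E_n)\ge\frac1{\Lambda M}\quad(m\ne n),\qquad M^{-\Lambda}\le z_m\le M^\Lambda. \tag{2.1}$$

There is no upper bound on the gaps.

Throughout, $M$ is large. Constants may depend on $\Omega$, $\Lambda$ and the prior, but not on $M$, the configuration or the noise level. We write $X\preceq X'$ if $X\le M^CX'$, and $X\approx X'$ if also $X'\preceq X$.

A fixed conformal map $\Phi$ transfers the problem to the unit disk $D$, where we keep the names $\sigma$ and $E_m$. For a conductivity $\sigma>0$ and a zero-sum current pattern $I\in\mathbb R^M$, the potentials $(v,V)\in H^1(D)\oplus\mathbb R^M$ are determined up to a constant by [22]

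$$B_\sigma\big((v,V),(u,U)\big):=\int_D\sigma\nabla v\cdot\nabla u+\sum_m\int_{E_m}\eta\,(V_m-v)(U_m-u)=I\cdot U \tag{2.2}$$

for all $(u,U)$. Here $\eta=|(\Phi^{-1})'|/z_m\approx1$ on $E_m$. The measurement map is $R(\sigma):I\mapsto V$. In this section $\sigma$ belongs to

$$\mathcal G=\{\sigma:\ \|\log\sigma\|_{C^1(\overline D)}\le\log M\}.$$

The trace and Poincaré inequalities give, for every pair $(u,U)$,

$$|U_m-U_n|^2\preceq B_\sigma\big((u,U),(u,U)\big). \tag{2.3}$$

The potential $v$ belongs to $H^t(D)$ for all $t<2$ (cf. [15, Remark 2.2]). It has a *stream function* $\tilde v$, defined up to a constant by $d\tilde v=\sigma\star dv$. Both are continuous on $\overline D$ and have traces in $H^1(\partial D)$. On the $m$th gap, which lies between $E_{m-1}$ and $E_m$, the stream function equals a constant $\tilde V_m$. Its tangential derivative satisfies

$$\tilde v'=\eta\,(V_m-v)\ \text{ on }E_m,\qquad\text{and hence}\qquad I_m=\tilde V_{m+1}-\tilde V_m. \tag{2.4}$$

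We call $f=v+i\tilde v$ a *solution*, and often refer to it by its real part. With both additive constants included, the solutions form a real vector space of dimension $M+1$.

The function $\phi=\sigma^{1/2}v+i\sigma^{-1/2}\tilde v$ satisfies $\bar\partial\phi=\frac12(\bar\partial\log\sigma)\bar\phi$. By the similarity principle [23],

$$\phi=e^{\varrho}g,\qquad |\varrho|\le C\log M,\qquad \varrho\text{ real on }\partial D, \tag{2.5}$$

where $g$ is holomorphic and both $\varrho$ and $g$ are continuous on $\overline D$. In particular, a nonconstant solution has only isolated zeros of positive index in $D$, and it does not vanish on a boundary arc.

For the rest of this section, $M=2h-1$ is odd. To cover even numbers later, we allow one gap to contain an additional *floating* electrode, which obeys (2.1) and always carries zero net current. The stream function has the same value on both of its sides. Indices are taken modulo $M$, and $[i,j]$ denotes a cyclic interval of indices.

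### 2.2. Block solutions

The following lemma limits how fast a solution can wind along the boundary.

**Lemma 2.1.** *Let $f$ be a nonconstant solution. There are arbitrarily small $c_\pm\notin f(\partial D)$, with $\pm\operatorname{Im}c_\pm>0$, for which the functions*

$$\ell_\pm=\lfloor\pi^{-1}\arg(f-c_\pm)\rfloor,$$

*defined by following the argument counterclockwise along $\partial D$, have the following properties.*

*(i) They are constant on insulated arcs and increase by at most one along any subarc of an electrode. They do not increase across an electrode whose two adjacent stream values have the same sign or both vanish.*

*(ii) The increment of $(\ell_++\ell_-)/2$ across $E_m$ is at most*

$$1-\mathbf 1_{\{V_m=0\}}-\tfrac12\mathbf 1_{\{\tilde V_m=0\}}-\tfrac12\mathbf 1_{\{\tilde V_{m+1}=0\}}.$$

*Proof.* By (2.4), $\tilde v$ is $C^1$ on each closed electrode. Choose a small $\delta>0$, less than every nonzero $|\tilde V_m|$, such that $\pm\delta$ are regular values. Then $\tilde v=\pm\delta$ at finitely many boundary points. Put $c_\pm=\delta'\pm i\delta$, where $\delta'>0$ is small and less than every nonzero value of $|v|$ at these points.

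On $E_m$, the curve $f-c_\pm$ crosses the real axis counterclockwise exactly when $(v-\delta')(V_m-v)>0$. Such crossings occur on only one of the two half-axes, so $\ell_\pm$ cannot increase by two. If $V_m=0$, they do not occur at all.

The increment of $\ell_\pm$ across an electrode is odd exactly when $\pm\delta$ separates the adjacent stream values. This proves (i). It also proves (ii), except when $V_m=\tilde V_m=\tilde V_{m+1}=0$. In that case $\tilde v\not\equiv0$ on $E_m$, since otherwise $f$ would vanish there. For small $\delta$, one of the two curves therefore has crossings, all of them clockwise, and its increment is at most $-2$. ∎

Let $S=[i+1,i+k]$ with $k\ge1$, and let $Z$ be an interval of $k$ indices disjoint from $[i,i+k]$. Define

$$F(x)=\frac{\prod_{m\in Z}(x-x_m)}{\prod_{m\in S}(x-x_m)},\qquad W(x)=\frac{\prod_{m\in Z}(|x-x_m|+1/M)}{\prod_{m\in S}(|x-x_m|+1/M)}.$$

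The points $x_m$ are $c/M$-separated. Hence $|\log W|\le CM$ and $|\nabla\log W|\le CM\log M$ on $\overline D$. In particular, $W(x)\approx W(x')$ if $|x-x'|=O(1/M)$. Likewise, $W\approx|F|$ at distance at least $c/M$ from the zeros and poles of $F$.

**Proposition 2.2.** *There is a solution $f=f[S,Z]$ with $\tilde V_m=0$ for $m\notin S$ and $V_m=0$ for $m\in Z$, such that*

*(a) $|f|\preceq W$ on $\overline D$, $\ \|W^{-1}\nabla f\|_{L^4(D)}\preceq1$, and $|V_m|\preceq W(x_m)$ on every electrode;*

*(b) $|I_m|\approx W(x_m)$ for $m=i$ and $m=i+k$;*

*(c) $|V_m|\approx W(x_m)$ for $m\notin Z\cup[i,i+k]$.*

*Proof.* We impose $M$ linear conditions on a space of dimension $M+1$. A nonzero solution thus exists, and it is necessarily nonconstant.

*Step 1: the interior.* By Lemma 2.1, the increment of $(\ell_++\ell_-)/2$ across $E_m$ is at most

$$b_m=\tfrac12\big(\mathbf 1_S(m)+\mathbf 1_S(m+1)\big)-\mathbf 1_Z(m),$$

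and across the floating electrode it is at most zero. The numbers $b_m$ sum to zero. On the other hand, the total increment is the number of zeros of $(f-c_+)(f-c_-)$ in $D$. Hence there are no such zeros, and all the inequalities are equalities. In particular, $\tilde V_m\ne0$ for $m\in S$.

On $\partial D$, the function $\arg F$ is piecewise constant, with jumps $\pi$ at the poles and $-\pi$ at the zeros. Together with Lemma 2.1(i), the equalities therefore show that

$$\arg(f-c_+)+\arg(f-c_-)-2\arg F$$

has oscillation $O(1)$ on $\partial D$. Let $g_\pm$ be the holomorphic factors in (2.5) for $f-c_\pm$. On $\partial D$ they lie in the same quadrants as $f-c_\pm$. By the maximum principle, $g_+g_-=\text{const}\cdot F^2e^{2H}$, where $H$ is holomorphic, $H(0)=0$ and $|\operatorname{Im}H|\le C$.

Such functions $H$ form a normal family. Letting $c_\pm\to0$ gives $|f|\approx|f(0)|\,|Fe^H|$ in $D$, for a function $H$ with the same properties. Thus $f(0)\ne0$, and we normalize $|f(0)|=1$.

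*Step 2: paths to the boundary.* The Schwarz lemma gives $|H|\le C\log M$ on $|x|\le1-1/M$. For a small fixed $\lambda>0$, the functions $e^{\pm2\lambda H}$ have arguments in $[-\pi/4,\pi/4]$. By the mean value property, $e^{\pm\lambda H}$ are then uniformly bounded in the Hardy space $H^2$. The radial maximal theorem shows that $|\operatorname{Re}H|\le C\log M$ on the whole radius ending at $\xi$, for all $\xi\in\partial D$ outside a set of measure $O(M^{-2})$.

Call such a point $\xi$ *good* if its distance from the electrodes is at least $c/M$, with $c$ small. Then

$$|f|\approx W\quad\text{on }\{|x|\le1-1/M\}\text{ and on all closed radii ending at good points.} \tag{2.6}$$

Cut the annulus $1-1/M<|x|<1$ along such radii into boxes of diameter $O(1/M)$, each adjoining at most one electrode.

*Step 3: proof of (a).* Let $Q$ be a box, and let $K$ be the supremum of $|f|$ on $\partial Q\cap D$. By (2.6), $K\approx W$ on $Q$. Suppose that $Q$ adjoins $E_m$, so that $|I_m|\le2K$.

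If $V_m>K$, test (2.2) with the pair $\big((v-K)_+\mathbf 1_Q,\,(V_m-K)e_m\big)$. The map $t\mapsto(t-K)_+$ is nondecreasing and 1-Lipschitz, so the $B_\sigma$-energy of this pair is at most $I_m(V_m-K)$. By (2.3), $V_m-K\preceq K$. The same test with $K$ replaced by $\max(K,V_m)$ gives $v\le\max(K,V_m)$ in $Q$. For a box without an electrode it gives $v\le K$. Applying this also to $-f$, we obtain $|v|,|V_m|\preceq K$.

Now (2.4) bounds $\tilde v$ on $\partial Q$, and the maximum principle for $\nabla\cdot\sigma^{-1}\nabla\tilde v=0$ bounds it in $Q$. Finally, the Neumann data of $v$ are $\preceq W$ in modulus. The local $W^{1,4}$ estimate for the Neumann problem, applied on disks of radius $1/M$, yields the gradient bound.

*Step 4: proof of (c) and (b).* For good points $\xi,\xi'$, let $\Gamma$ be the path from $\xi$ to $\xi'$ that follows their radii and, counterclockwise, the circle $|x|=1-1/M$. By the argument principle, the argument of a solution increases along $\Gamma$ by no more than along the boundary arc from $\xi$ to $\xi'$, provided it vanishes on neither path. For $f-c_\pm$ the two increments are equal.

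In case (c), take $\xi,\xi'$ to be the corners of the box of $E_m$. The values $f(\xi),f(\xi')$ are real and $b_m=0$, so $\arg f$ has zero increment along $\Gamma$. If $|V_m|<\min_\Gamma|f|$, the same holds for the solution $f-V_m$. But for this solution the bound in Lemma 2.1(ii) is $-1$, a contradiction. Thus $|V_m|\ge\min_\Gamma|f|\approx W(x_m)$.

For (b), let $m\in S$, and let $\Gamma$ pass around $E_{m-1}$ and $E_m$, between the outer corners of their boxes. We may assume $\tilde V_m>0$. Since $b_{m-1},b_m\ge1/2$, Lemma 2.1(i) forces $\tilde V_{m\pm1}\le0$. The increment of $\ell_+$ across each of the two electrodes is then odd, and hence equal to one. So $\lfloor\pi^{-1}\arg(f-c_+)\rfloor$ increases by two along $\Gamma$.

Suppose that $2\tilde V_m<\min_\Gamma|f|$, and move $c$ along the segment from $c_+$ to $2i\tilde V_m$. Then $f-c$ stays nonzero on $\Gamma$ and has negative imaginary part at both ends, so the increment remains two. However, the three relevant stream values of $f-2i\tilde V_m$ are negative. By Lemma 2.1(i), its boundary increment is nonpositive, a contradiction. Consequently, $|\tilde V_m|\succeq\min W$, the minimum being taken over the arc from $x_{m-1}$ to $x_m$.

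Each ratio $|x-x_n|/|x-x_m|$ with $n\in Z$ and $m\in S$ increases along the arc from $x_i$ to $x_{i+1}$. Hence $|I_i|=|\tilde V_{i+1}|\succeq W(x_i)$. Replacing $S$ by $S-1$ changes $W$ by a factor $\approx1$, and the corresponding ratios decrease from $x_{i+k-1}$ to $x_{i+k}$. Hence $|I_{i+k}|=|\tilde V_{i+k}|\succeq W(x_{i+k})$. The upper bounds follow from (a). ∎

### 2.3. A biorthogonal system

Let $Y(\sigma)\in\mathbb R^N$, $N=M(M-3)/2$, be the vector of adjacent four-electrode measurements

$$Y_{mn}(\sigma)=(e_{m-1}-e_m)\cdot R(\sigma)(e_{n-1}-e_n),\qquad d(m,n)\ge2,$$

indexed by unordered pairs. For $\alpha=(a,k)$ with $a\in\mathbb Z/M\mathbb Z$ and $1\le k\le h-2$, put $b=a+h$ and define three solutions:

$$\begin{aligned}
p_\alpha+i\tilde p_\alpha&=f\big[[a+1,a+k],\,[b,b+k-1]\big],\\
q_\alpha+i\tilde q_\alpha&=f\big[[b+1,b+k],\,[a,a+k-1]\big],\\
u_\alpha+i\tilde u_\alpha&=f\big[[b,b+k-1],\,[a+1,a+k]\big].
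\end{aligned}$$

Their electrode potentials and stream values are denoted by the corresponding capital letters, and their currents by $I^p$, $I^q$, $I^u$. The weights vary exponentially, but they cancel in pairs:

$$W_pW_q\approx1,\qquad W_pW_u=1. \tag{2.7}$$

Define an $N\times N$ matrix $\Pi=\Pi(\sigma)$ by

$$(\Pi y)_\alpha=\sum_{m=a+1}^{a+k}\ \sum_{n=b+1}^{b+k}\tilde P_m\tilde Q_n\,y_{mn}.$$

By (2.4), $(\Pi Y)_\alpha=I^p\cdot RI^q$. The pair $\{a+1,b+k\}$ has distance $h-k$, and all other pairs in the sum have larger distance. We identify $\alpha$ with this pair, which gives a bijection between the two index sets. If they are ordered by increasing $k$, then $\Pi$ is triangular. By Proposition 2.2 and (2.7), its entries are at most $e^{CM}$ in modulus, and

$$|\Pi_{\alpha\alpha}|=|I^p_aI^q_{b+k}|\approx w_\alpha:=|F_p(x_a)/F_p(x_{b+k})|. \tag{2.8}$$

With $\Sigma_n=\sum_m\log|x_m-x_{m+n}|$, we have

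$$\sum_a\log w_{(a,k)}=2\sum_{n=h-k}^{h-1}\Sigma_n-2\sum_{n=1}^{k}\Sigma_n.$$

After summation over $k$, the coefficient of $\Sigma_n$ is $2(n-1)-2(h-1-n)=4n-M-1$. This is the origin of the energy (1.1):

$$\sum_\alpha\log w_\alpha=-\mathcal H. \tag{2.9}$$

We next find perturbations that change one component of $\Pi Y$ at a time, with $\Pi$ held fixed. For solutions $u,v$, define

$$\kappa=u\tilde v-v\tilde u\ \text{ in }D,\qquad \kappa^E=\tfrac12\big((u+U_m)\tilde v-(v+V_m)\tilde u\big)\ \text{ on }E_m.$$

For two further solutions $p,q$, set

$$\langle\kappa;p,q\rangle=\int_D\kappa\,\sigma\nabla p\cdot\nabla q+\sum_m\int_{E_m}\kappa^E\eta\,(P_m-p)(Q_m-q), \tag{2.10}$$

where the sum includes the floating electrode. Let $[v,p]\in\mathbb R^{2M}$ be the vector whose $m$th pair of entries is

$$\big(\tilde V_m(P_m-P_{m-1}),\ V_mI^p_m\big).$$

Finally, let $\omega(y,y')=\frac12\sum_{j,l}\operatorname{sgn}(l-j)\,y_jy'_l$ on $\mathbb R^{2M}$.

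**Lemma 2.3.** *The entries of $[v,p]$ sum to zero, and*

$$2\langle\kappa;p,q\rangle=\omega\big([v,p],[u,q]\big)+\omega\big([v,q],[u,p]\big).$$

*Proof.* Attach a rectangle $[0,1]\times E_m$, with coordinates $(t,s)$, to each electrode along $t=0$. This produces a Lipschitz disk $\hat D$. Extend every solution by

$$v(t,s)=v(s)+t(V_m-v(s)),\qquad \tilde v(t,s)=\tilde v(s).$$

The form $dp\wedge d\tilde q$ has density $\sigma\nabla p\cdot\nabla q$ in $D$, and density $\eta(P_m-p)(Q_m-q)$ in the rectangles. It is therefore symmetric in $p,q$, and $\langle\kappa;p,q\rangle=\int_{\hat D}(u\tilde v-v\tilde u)\,dp\wedge d\tilde q$.

The symmetry also shows that $\vartheta_{vp}=v\,d\tilde p+\tilde v\,dp$ is closed and that

$$\vartheta_{vp}\wedge\vartheta_{uq}+\vartheta_{vq}\wedge\vartheta_{up}=2(u\tilde v-v\tilde u)\,dp\wedge d\tilde q.$$

For two such closed forms, Stokes' theorem gives

$$\int_{\hat D}\vartheta\wedge\vartheta'=\frac12\iint\operatorname{sgn}(s'-s)\,\vartheta(s)\,\vartheta'(s'),$$

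where $s,s'$ run along $\partial\hat D$.

This boundary consists of $2M$ arcs on which $\tilde v$ and $v$ are alternately constant. The integrals of $\vartheta_{vp}$ over these arcs are the entries of $[v,p]$, which therefore sum to zero. Pairs of distinct arcs give the asserted right-hand side. The contribution with $s,s'$ on the same arc is antisymmetric in $p,q$, so it cancels between the two terms.

A floating electrode splits one arc into three. The middle integral vanishes, and $\tilde u,\tilde v$ have the same values on the two outer arcs. The mutual contribution of these is again antisymmetric in $p,q$, so they can be merged. ∎

Let $\kappa_\beta$ be the perturbation associated with $(u,v)=(u_\beta,p_\beta)$. By Proposition 2.2(a) and (2.7),

$$\|\kappa_\beta\|_{L^\infty}+\|\kappa^E_\beta\|_{L^\infty}+\|\kappa_\beta\|_{H^1}+\|\sigma\nabla p_\alpha\cdot\nabla q_\alpha\|_{L^2}\preceq1. \tag{2.11}$$

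**Theorem 2.4.** *The matrix $T_{\alpha\beta}=\langle\kappa_\beta;p_\alpha,q_\alpha\rangle$ is diagonal, and $|T_{\alpha\alpha}|\approx1$.*

*Proof.* Let $\alpha=(a,k)$, $A=[a,a+k]$ and $A^\circ=A\setminus\{a,a+k\}$. Let $(S,Z)$ be the blocks of $v=p_\beta$, so that $Z=S+h-1$. The nonzero pairs of entries of $[u,p]$ have indices in $X_1\cup X_2$, and those of $[v,q]$ in $X_1'\cup X_2'$, where

$$X_1=A\setminus S,\quad X_2=Z\setminus(A^\circ+h),\qquad X_1'=(A+h)\setminus Z,\quad X_2'=S\setminus A^\circ.$$

The two unions are disjoint. The other term in Lemma 2.3 has the same description with $S$ and $Z$ interchanged, in which case $Z=S+h$. We treat both terms together.

On zero-sum vectors, $\omega$ is invariant under cyclic shifts. It is also unchanged if an entry of one vector is moved along an arc on which the other vanishes. The intervals $A^\circ$ and $Z$ avoid $X_1'\cup X_2'$, while $A^\circ+h$ and $S$ avoid $X_1\cup X_2$. We may therefore collect the entries at arbitrary points $m_j\in X_j$ and $m_j'\in X_j'$.

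Suppose the term is nonzero. Then all four sets are nonempty, and for every choice of points the chords $m_1m_2$ and $m_1'm_2'$ cross. Consequently, $m_1m_1'$ and $m_2m_2'$ have four distinct endpoints and do not cross. Call a chord *long* if its endpoints have the maximal distance $h-1$. Two long chords with distinct endpoints always cross, so $m_1m_1'$ and $m_2m_2'$ cannot both be chosen long.

If $Z=S+h$, then $X_1'=X_1+h$ and $X_2=X_2'+h$. Both chords can be chosen long, so this term always vanishes.

Now let $Z=S+h-1$ and $S\ne[a+1,a+k]$. We again choose both chords long.

- If $X_1=\{a\}$, then $S$ contains $[a+1,a+k]$ but not $a$. As $X_1'\ne\emptyset$, it does not contain $a+k+1$ either, which is the excluded case. Hence there is $m_1\in X_1\setminus\{a\}$, and then $m_1+h-1\in X_1'$.
- If $X_2'$ contains an index $m$ other than the last element of $S$, then $m+h\in X_2$. Otherwise the last element of $S$ is its only one outside $A^\circ$. As $X_2\ne\emptyset$, the index preceding $S$ also lies outside $A^\circ$. Since $S\ne[a+1,a+k]$, this forces $S=\{m\}$, and then $m+h-1\in X_2$.

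Thus $T_{\alpha\beta}=0$ for $\beta\ne\alpha$. For $\beta=\alpha$, the two supports are $\{a,b\}$ and $\{a+k,b+k\}$, which interlace. Hence

$$2|T_{\alpha\alpha}|=|U_aI^p_a|\,|P_{b+k}I^q_{b+k}|\approx1$$

by Proposition 2.2(b), (c) and (2.7). ∎

### 2.4. Singular values of the linearized model

The second term of (2.10) corresponds to perturbing the contact impedances, which are fixed in the design problem. It turns out to be close to a matrix of small rank.

**Lemma 2.5.** *For any fixed $K$, the contribution of the electrode integrals to $T$ is the sum of a matrix of rank $O(M\log^4M)$ and a matrix of norm at most $M^{-K}$.*

*Proof.* Fix an electrode $E_m$ and an integer $l\ge1$. For $0\le j\le l$, let $D_j\subset D$ be the polar rectangle extending a distance $c(1+j/l)/M$ inward and sideways from $E_m$. For small $c$ it meets no other electrode. For functions $\varphi=P_m-p$ arising from solutions, put

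$$\|\varphi\|_j^2=\int_{D_j}\sigma|\nabla\varphi|^2+\int_{E_m}\eta\varphi^2.$$

Test (2.2) with $(\chi^2\varphi,0)$, where $\chi$ is a cutoff between $D_j$ and $D_{j+1}$. This gives

$$\|\varphi\|_j^2\le C(lM)^2\int_{D_{j+1}\setminus D_j}\sigma\varphi^2.$$

Following [3], divide each of these shells into $O(l)$ shape-regular cells of diameter about $c'/(lM)$. Suppose that $\varphi$ has mean zero on all $O(l^2)$ cells. Since $\sigma$ varies by a bounded factor on $D_l$, the Poincaré inequality gives $\|\varphi\|_j\le\frac12\|\varphi\|_{j+1}$ for small $c'$.

The trace map from $\|\cdot\|_l$ to $L^2(E_m,\eta)$ thus has norm at most $2^{-l}$ on a subspace of codimension $O(l^2)$. So every trace lies within $2^{-l}\|\varphi\|_l$ of one space of dimension $O(l^2)$. In (2.10), replace $P_m-p$ and $Q_m-q$ by their projections onto this space. The resulting electrode contribution has rank $O(Ml^4)$. By Proposition 2.2(a), (2.7) and (2.11), each entry changes by $\preceq2^{-l}$. Take $l$ to be a large multiple of $\log M$. ∎

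**Proposition 2.6.** *Fix $s\in\mathbb N$. There are a space $\mathcal X\subset C_0^\infty(D)$ of dimension at most $M^C$ and an integer $n=N-O(M\log^4M)$, both independent of $\sigma\in\mathcal G$, with the following property. If $\mathcal X$ carries the $H^s$ norm, the $n$ largest singular values of*

$$J:\mathcal X\to\mathbb R^N,\qquad J\kappa=\frac{d}{dt}Y(\sigma e^{t\kappa})\Big|_{t=0},$$

*have product at least $\exp(\mathcal H-CM^2\log M)$.*

*Proof.* Differentiating (2.2) gives

$$(\Pi J\kappa)_\alpha=-\int_D\kappa\,\sigma\nabla p_\alpha\cdot\nabla q_\alpha. \tag{2.12}$$

Take a smooth partition of unity on a square grid of mesh $\rho$, and let $\mathcal X$ be spanned by its members supported in $D$. Using local averages as coefficients, we approximate any $\kappa\in H^1(D)$ by $\kappa'\in\mathcal X$ with

$$\|\kappa-\kappa'\|_{L^2}\le C\rho^{1/2}\|\kappa\|_{H^1},\qquad\|\kappa'\|_{H^s}\le C\rho^{-s}\|\kappa\|_{H^1}.$$

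Let $\rho$ be a sufficiently large power of $1/M$. By (2.11) and Lemma 2.5, the matrix with columns $-\Pi J\kappa_\beta'$ differs from $T$ by a matrix of rank $O(M\log^4M)$ and one of norm at most $\frac12\min_\alpha|T_{\alpha\alpha}|$. Since $\|\kappa_\beta'\|_{H^s}\preceq1$, the map $\Pi J$ has $n$ singular values $\succeq1$.

By bilinearity, $T=\Pi X$. The entries of $X$ are the numbers (2.10) for $\kappa_\beta$ and the solutions with currents $e_{m-1}-e_m$. These solutions have energy $\preceq1$ by (2.3), so $\|X\|\preceq1$. Hence $\|\Pi^{-1}\|=\|XT^{-1}\|\preceq1$.

It follows that the product of the $n$ largest singular values of $\Pi$ is at most

$$M^{CN}|\det\Pi|\le\exp(-\mathcal H+CM^2\log M),$$

by (2.8) and (2.9). The claim follows because the product of the $n$ largest singular values is submultiplicative. ∎

## 3. Bayesian inversion and the information gain

From now on $M$ may have either parity. We assume that $\log\sigma$ is a Gaussian random element of $C^1(\overline\Omega)$ whose Cameron–Martin space contains $H_0^s(\Omega)$ continuously, for some $s\in\mathbb N$. This covers Matérn fields with smoothness parameter greater than one, with any $C^1$ mean and any smooth positive variance profile. The variance need not be small.

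As in [15], we apply the currents $e_1-e_j$, $j=2,\dots,M$. The resulting electrode potentials, grounded to have mean zero, form a vector $\mathcal U(\sigma)$. The data are

$$\mathcal V=\mathcal U(\sigma)+\varepsilon\,\Xi,\qquad \varepsilon=e^{-L},$$

where $\Xi$ is a standard Gaussian vector independent of $\sigma$.

The D-optimality criterion $\psi$ is the expected Kullback–Leibler divergence of the posterior from the prior. Equivalently, it is the mutual information of $\sigma$ and $\mathcal V$. Linearizing $\mathcal U$ in $\log\sigma$ at the prior mean $\log\sigma_*$ gives

$$\psi_*=\tfrac12\log\det\big(1+\varepsilon^{-2}\mathcal J_*\Gamma_{\rm pr}\mathcal J_*^{\rm T}\big),$$

where $\mathcal J_*$ is the derivative and $\Gamma_{\rm pr}$ the prior covariance. After discretization, maximizing $\psi_*$ amounts to minimizing the determinant of the posterior covariance, as in [15].

**Theorem 3.1.** *There is $C_0$ such that, for all large $M$, all admissible configurations and $C_0M\le L\le M^2$, both $\psi$ and $\psi_*$ equal*

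$$\binom M2L+\mathcal H+O(LM\log^4M).$$

*Proof.* We use standard properties of mutual information [9]. In particular, for a random vector $X\in\mathbb R^d$ and any fixed $X_0$, the information carried by $X+\varepsilon\Xi$ is at most

$$\frac d2\log\Big(1+\frac{\mathbb E|X-X_0|^2}{d\,\varepsilon^2}\Big). \tag{3.1}$$

*Step 1: reduction to $Y$.* If $M$ is even, apply Section 2 with $E_M$ floating. Omitting this electrode from (1.1) changes $\mathcal H$ by $O(M^2\log M)$.

In either case $N=\binom M2-O(M)$. The symmetric form $R(\sigma)$ is determined by $Y$ and a vector $Y'$ of $O(M)$ further entries. These are the $Y_{m,m+1}$ and, for even $M$, the pairings of $e_1-e_M$ with the applied currents. The linear map $(Y,Y')\mapsto\mathcal U$ is injective, and both it and a left inverse have norm $\preceq1$. Since additional noise cannot increase information, $\psi$ lies between the amounts of information carried by $(Y,Y')+M^{\pm C}\varepsilon\Xi$.

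For every conductivity, $|Y|+|Y'|\preceq\exp\|\log\sigma\|_{L^\infty}$. By (3.1), $Y'$ therefore contributes $O(ML)$. Changing $L$ by $O(\log M)$ does not affect the assertion, so it suffices to treat $Y+\varepsilon\Xi$.

By Gaussian concentration, $\mathbb P(\sigma\notin\mathcal G)\le e^{-c\log^2M}$. Conditioning on whether $\sigma\in\mathcal G$ changes the information by at most $\log2$, and by (3.1) the complement of $\mathcal G$ contributes $O(1)$.

*Step 2: upper bound.* Round the components of $Y$ down to multiples of $\varepsilon$. By (3.1), the information conditional on $\mathcal G$ is at most $O(N)$ plus the logarithm of the number of possible rounded vectors.

Let $\sigma_1,\sigma_2\in\mathcal G$. Form $p_\alpha$ for $\sigma_1$ and $q_\alpha$ for $\sigma_2$. Testing the two equations (2.2) against each other gives

$$\big|I^p\cdot(R(\sigma_1)-R(\sigma_2))I^q\big|=\Big|\int_D(\sigma_1-\sigma_2)\nabla p_\alpha\cdot\nabla q_\alpha\Big|\preceq1. \tag{3.2}$$

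The estimate follows from (2.7), because the weights do not depend on the conductivity. For the same reason, the left-hand side has the triangular form found in Section 2.3, with leading coefficient $\approx w_\alpha$ and the other coefficients at most $e^{CM}$ in modulus.

Suppose that the rounded values of $Y(\sigma_1)$ and $Y(\sigma_2)$ agree at all indices preceding $\alpha$. For large $C_0$, (3.2) gives

$$w_\alpha|Y_\alpha(\sigma_1)-Y_\alpha(\sigma_2)|\preceq1+e^{CM}\varepsilon\le2.$$

Also $\varepsilon w_\alpha\le1$. Given the preceding components, the rounded $Y_\alpha$ thus takes $\preceq(\varepsilon w_\alpha)^{-1}$ values. Multiplying over $\alpha$ and using (2.9), we bound the information by $NL+\mathcal H+O(M^2\log M)$.

*Step 3: lower bound.* Choose a basis $(\varphi_j)$ of the space $\mathcal X$ in Proposition 2.6 that is orthonormal in the Cameron–Martin space. Then

$$\log\sigma=\varsigma+\sum_j\theta_j\varphi_j,$$

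where $\theta$ is standard Gaussian and independent of $\varsigma$, and $\|\sum\theta_j\varphi_j\|_{L^\infty}\le C|\theta|$. Let $G$ be the event that $\sigma\in\mathcal G$ and $\max_j|\theta_j|\le M$. Its complement has probability $O(M^{-10})$.

The Cameron–Martin norm on $\mathcal X$ is bounded by a multiple of the $H^s$ norm. By Proposition 2.6 and the Cauchy–Binet formula, at every point of $G$ some $n\times n$ minor of $\partial Y/\partial\theta$ has modulus at least

$$\Delta=\exp(\mathcal H-CM^2\log M).$$

Partition $G$ according to the first such minor, and according to the grid cube of side $c/M$ that contains the corresponding $n$ coordinates of $\theta$. There are at most $\exp(CM^2\log M)$ parts.

Fix a part, and condition on $\varsigma$ and the remaining coordinates of $\theta$. Around any point of the part, $Y$ extends holomorphically in the $n$ free variables to a complex ball of fixed radius, on which $|Y|\preceq1$. This follows from the Lax–Milgram theorem. For small $c$, the cube lies in the concentric ball of a quarter of that radius.

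On the cube, the Taylor polynomial $Y^\sharp$ of degree $M^4$ therefore approximates $Y$ and its first derivatives within $M^C2^{-M^4}$. Since $L=O(M^2)$ and $\mathcal H=O(M^3\log M)$, we have $|Y-Y^\sharp|\le\varepsilon$. Moreover, the chosen minor of $\partial Y^\sharp/\partial\theta$ has modulus at least $\Delta/2$ on the part.

By Bézout's theorem, a point of $\mathbb R^n$ has at most $M^{4n}$ nondegenerate preimages under the $n$ selected components of $Y^\sharp$. The area formula shows that these components push the Gaussian measure, restricted to the part, to a measure with density at most $2M^{4n}/\Delta$. The noise smooths the other $N-n$ components. Hence the part contributes at most $2M^{4n}\Delta^{-1}\varepsilon^{n-N}$ to the density of $Y^\sharp+2\varepsilon\Xi$.

Since $|Y-Y^\sharp|\le\varepsilon$, the density of $\mathcal N(Y,\varepsilon^2)$ is at most $C2^N$ times that of $\mathcal N(Y^\sharp,4\varepsilon^2)$. Integrate out the conditioned variables and sum over the parts. Conditional on $G$, the density of $Y+\varepsilon\Xi$ is then at most

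$$\varepsilon^{n-N}\exp(-\mathcal H+CM^2\log M).$$

Differential entropy is at least the negative logarithm of such a bound, and the entropy of the noise is $-NL+O(N)$. The information conditional on $G$ is thus at least $nL+\mathcal H-CM^2\log M$. The unconditional information is at least $\mathbb P(G)$ times this number, which is $O(M^4)$. As $n=\binom M2-O(M\log^4M)$, the formula for $\psi$ follows.

For $\psi_*$, replace $Y$ by its affine approximation at $\sigma_*\in\mathcal G$, and form all special solutions for $\sigma_*$. Then (2.12) takes the place of (3.2), no Taylor approximation is needed, and the rest of the proof is unchanged. ∎

## 4. Optimal electrode positions

It remains to maximize $\mathcal H$. Its coefficients have both signs, so that neighboring electrodes repel each other and distant ones attract. We rewrite it as a constant minus a sum of squares.

Let $x:\mathbb R/\mathbb Z\to\partial D$ be an orientation-preserving bi-Lipschitz parametrization with $x(m/M)=x_m$ and $|x'|\ge c$. For an admissible configuration, linear interpolation of the angles gives one. Define a circle homeomorphism $\gamma$ by $\gamma(x(t))=e^{2\pi it}$, and set

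$$\mathcal D_n=\sum_{l<0}|l|\,\big|\widehat{\gamma^n}(l)\big|^2,$$

where $\gamma^n$ is the pointwise power and the hat denotes Fourier coefficients.

**Lemma 4.1.** *For every such parametrization,*

$$\mathcal H=-M^3\Big(\frac{7\zeta(3)}{4\pi^2}+\frac4{\pi^2}\sum_{n\ge1\text{ odd}}\frac{\mathcal D_n}{n^4}\Big)+O(M^2\log M).$$

*Proof.* Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. We first note that

$$\mathcal H=\frac{M^3}2\iint\big(1-4\|s-t\|\big)\log|x(s)-x(t)|\,ds\,dt+O(M^2\log M). \tag{4.1}$$

Indeed, truncating $|x(s)-x(t)|$ from below at $c/M$ changes the integral by $O(1/M)$. The truncated integrand has modulus and variation $O(\log M)$ in each variable. So its Riemann sum of mesh $1/M$, with or without the diagonal, has error $O(M^{-1}\log M)$.

Next we use the expansions

$$1-4\|t\|=\frac8{\pi^2}\sum_{n\ge1\text{ odd}}\frac{\cos2\pi nt}{n^2},\qquad -\log|x-y|=\frac12\sum_{l\ne0}\frac{x^{-l}y^l}{|l|}.$$

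Integration by parts gives $\int e^{2\pi int}x(t)^{-l}dt=(l/n)\widehat{\gamma^n}(l)$. The degree formula [7] gives $\sum_l l\,|\widehat{\gamma^n}(l)|^2=n$. Therefore

$$-\iint\cos\big(2\pi n(s-t)\big)\log|x(s)-x(t)|\,ds\,dt=\frac1{2n^2}\sum_l|l|\,\big|\widehat{\gamma^n}(l)\big|^2=\frac{n+2\mathcal D_n}{2n^2}.$$

Insert this in (4.1) and use $\sum_{n\text{ odd}}n^{-3}=7\zeta(3)/8$. ∎

Let $\mu_a$ be the harmonic measure of $\Omega$ seen from $a\in\Omega$. A configuration is called *harmonic* if, for some $a$, its electrode midpoints divide $\partial\Omega$ into arcs of equal $\mu_a$-measure. Equivalently, the midpoints are the images of the $M$th roots of unity under a conformal map $D\to\Omega$. Denote by $\#A$ the number of midpoints on an arc $A\subset\partial\Omega$, and put

$$\psi_0=\binom M2L-\frac{7\zeta(3)}{4\pi^2}M^3,\qquad \mathcal R=LM\log^4M.$$

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, the following statements hold for $\psi$, and likewise for $\psi_*$.*

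*(i) Every admissible configuration satisfies $\psi\le\psi_0+C\mathcal R$.*

*(ii) Every admissible harmonic configuration satisfies $\psi\ge\psi_0-C\mathcal R$.*

*(iii) Suppose that an admissible configuration satisfies $\psi\ge\psi_0-\tau M^3$, where $\mathcal R/M^3\le\tau\le1/2$. Then there is $a\in\Omega$ with $\operatorname{dist}(a,\partial\Omega)\ge c$ such that, for all arcs $A$,*

$$\Big|\frac{\#A}M-\mu_a(A)\Big|\le C\sqrt{\tau\log(1/\tau)}.$$

*Proof.* Part (i) follows from Theorem 3.1 and Lemma 4.1.

In (ii), $x_m$ is the image of $e^{2\pi im/M}$ under an automorphism of $D$. The modulus of its derivative is comparable to its minimum on half of the circle, so (2.1) bounds this minimum from below. We may thus use the automorphism as the parametrization. Then every $\gamma^n$ is holomorphic in $D$, and $\mathcal D_n=0$.

In (iii), Theorem 3.1 and Lemma 4.1 give $\mathcal D_1\le C\tau$. Since $\gamma$ has degree one, its harmonic extension vanishes at some point $\Phi(a)\in D$. Since $\gamma$ is unimodular and $C$-Lipschitz, this point lies at distance at least $c$ from $\partial D$.

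Precompose $\gamma$ with an automorphism of $D$ sending $0$ to $\Phi(a)$. The resulting map $\gamma_a$ is $C$-Lipschitz, and its Fourier coefficients $c_l$ satisfy $c_0=0$. The number $\mathcal D_1$ is unchanged, because $2\pi(1+2\mathcal D_1)$ is the Dirichlet integral of the harmonic extension. From $\sum l|c_l|^2=1=\sum|c_l|^2$ we obtain

$$\sum_{l\ge2}(l-1)|c_l|^2=\sum_{l<0}(|l|+1)|c_l|^2\le2\mathcal D_1.$$

Hence $\sum_{l\ne1}|l||c_l|^2\le5\mathcal D_1$. Use this bound for $|l|\le1/\tau$, and $\sum l^2|c_l|^2\le C$ for the remaining $l$. The Schwarz inequality gives

$$\sum_{l\ne1}|c_l|\le C\sqrt{\tau\log(1/\tau)}.$$

So $\gamma_a$ is uniformly within twice this distance of a rotation. The normalized length of $\gamma(\Phi(A))$ therefore equals $\mu_a(A)$ up to the asserted error. By the definition of $\gamma$, it also equals $\#A/M$ up to $1/M\le\tau$. ∎

**Corollary 4.3.** *Let $L\ge C_0M$ and $L=o(M^2/\log^4M)$.*

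*(i) Consider any family of admissible configurations that contains a harmonic one. If a configuration maximizes $\psi$ or $\psi_*$ over the family, or comes within $\mathcal R$ of the supremum, then its information gain is $\psi_0+O(\mathcal R)$. Moreover, there is $a\in\Omega$ with $\operatorname{dist}(a,\partial\Omega)\ge c$ such that*

$$\sup_A\big|\#A-M\mu_a(A)\big|\le C\sqrt L\,\log^{5/2}M,\qquad \sup_A\Big|\frac{\#A}M-\mu_a(A)\Big|=o(1).$$

*(ii) If $\Omega$ is not a disk, admissible configurations that are evenly spaced in arclength satisfy $\psi,\psi_*\le\psi_0-cM^3$ for all large $M$.*

*Proof.* Part (i) is Theorem 4.2 with $\tau=C\mathcal R/M^3$.

If (ii) fails along a sequence, Theorem 4.2(iii) and compactness show that normalized arclength equals some $\mu_a$. A conformal map $D\to\Omega$ sending $0$ to $a$ then has a zero-free derivative of constant modulus on $\partial D$. The derivative is constant, so $\Omega$ is a disk. ∎

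The family in (i) may consist of all admissible placements of given electrodes, provided they fit in some harmonic placement. It may also let the widths and contact impedances vary.

**Remark 4.4.** A lower bound of order $M$ on $L$ cannot be avoided in Theorem 3.1. Information is nonnegative, whereas by Lemma 4.1 the asserted expression is negative for large $M$ if $L\le0.42M$.

## 5. Conclusions

For many electrodes and accurate data, the D-optimality criterion of the planar CEM reduces to the explicit energy (1.1), whether or not the model is linearized. The resulting design rule is to map evenly spaced points of the circle conformally onto the boundary of the body. To leading order no admissible configuration does better, and every optimal one has a limiting density of this kind.

The prior enters only through the remainder. Its influence on the limiting density is therefore confined to the choice of the point $a$, which we have not determined. The results also leave open moderate noise levels, A-optimality, three dimensions, and infinitely smooth priors. The last class includes the squared exponential covariance used in the experiments of [15], which is covered here only after an independent Matérn component, of arbitrarily small fixed amplitude, is added.
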